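# A Short Proof of Asymptotic Minimax Regret on the Simplex

Claude

*Autonomous unpublished manuscript*

***Abstract*—How small can the worst case regret be made relative to the memoryless sources on $m$ symbols, and which Bayes mixtures achieve it? Xie and Barron showed that the minimax regret is**

$$\frac{m-1}{2}\log\frac{n}{2\pi}+\log\frac{\Gamma(1/2)^m}{\Gamma(m/2)}+o(1),$$

**that Jeffreys' mixture is asymptotically maximin but exceeds this value by $\frac{m-1}{2}\log 2$ on the boundary of the simplex, and that a little prior mass near the faces makes it asymptotically minimax as well. We give a short, elementary proof of the whole theorem, for the same prior. It rests on two observations. First, apart from a term depending only on $n$, each positive count $t$ contributes to the regret of Jeffreys' mixture exactly the error of the trapezoid rule for $\int_t^{2t}\log u\,du$. Second, a worst sequence for the modified mixture cannot have a small count. Neither Stirling's formula nor a threshold separating boundary from interior sequences is needed.**

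***Index Terms*—Jeffreys' prior, Krichevsky–Trofimov mixture, minimax regret, trapezoid rule, universal coding.**

## I. Introduction

We consider the assignment of a probability $q(x^n)$ to each sequence $x^n=(x_1,\cdots,x_n)$ over an alphabet of size $m$. Such an assignment can serve as a code, a betting scheme, or a predictor. Its regret is the amount by which $\log 1/q(x^n)$ exceeds the loss of the memoryless source that fits $x^n$ best. The main theorem of Xie and Barron [12, Theorem 2] determines the minimax regret to within $o(1)$, describes the regret of Jeffreys' mixture, and provides a mixture that is asymptotically both minimax and maximin. Our purpose is to prove that theorem more simply.

The problem is due to Shtarkov [6], and Jeffreys' mixture is the code of Krichevsky and Trofimov [2]. The constant in the minimax value is also obtained in Shtarkov, Tjalkens, and Willems [7], in Ordentlich and Cover [3], and, for two symbols, in Szpankowski [8]. Csiszár and Shields [1] present a combinatorial proof that constant sequences are the worst for Jeffreys' mixture. Watanabe and Roos [10] simplify the strategy, showing that a single Dirichlet prior with a parameter depending on $n$ is asymptotically minimax. Each of these results covers part of the theorem or concerns a different prior. Extensions are given by Yagli, Altuğ, and Verdú [13] for Rényi redundancy and by Takeuchi and Barron [9] for general smooth families, using Laplace approximation.

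The proof in [12] has four technical parts:

1. an expansion of Jeffreys' mixture by Stirling's formula with remainder;
2. a monotonicity lemma for a function of all the counts;
3. a separate calculation at the vertices;
4. an estimate for sequences having a count below a tuned threshold, obtained by passing to a smaller alphabet.

Here one application of the trapezoid rule replaces the first three. In place of the fourth we examine only a sequence of maximal regret. The lower bound on the minimax value, which is already in hand, forces all counts of that sequence to be large.

Several ingredients come from earlier work. We retain from [12] the prior, the bracketing of the game value between two mixtures, and the use of convexity for the maximin property of the modified mixture. The separation of the regret into one term per count is known. The same one-variable function, up to sign and an additive constant, is treated in [10] by Gamma function estimates, and a Stirling expansion in the binary case is in Reznik [4]. The identity $4^t(1/2)(3/2)\cdots(t-1/2)=(t+1)\cdots(2t)$ is used in [1]. Trapezoids under the logarithm are a classical route to Stirling's formula, as in Robbins [5]. What we gain from the interval $[t,2t]$ is that the trapezoid error is the regret term itself, with no constant left to identify.

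Section II fixes notation, and Section III states the theorem. The proof consists of Section IV and two short lemmas in the Appendix. Section V, which the proof does not use, applies the same argument to other weights and priors.

## II. Preliminaries

Fix $m\ge2$, put $d=m-1$, and let $n\ge 2$. Logarithms are natural, and $0^0=1$. Let $T_i$ be the number of occurrences of symbol $i$ in $x^n\in\{1,\cdots,m\}^n$. For $\theta$ in the probability simplex, the likelihood and its maximum are

$$p(x^n|\theta)=\prod_{i=1}^m\theta_i^{T_i},\qquad p(x^n|\hat\theta)=\prod_{i=1}^m(T_i/n)^{T_i}.$$

The regret of a probability mass function $q$ and the minimax regret are

$$r(q,x^n)=\log\frac{p(x^n|\hat\theta)}{q(x^n)},\qquad r_n=\min_q\max_{x^n}r(q,x^n).$$

For a distribution $\mu$ on sequences, the least average regret is

$$\rho(\mu)=\min_q\sum_{x^n}\mu(x^n)\,r(q,x^n).$$

The minimum is attained at $q=\mu$, since relative entropy is nonnegative. As a minimum of linear functions, $\rho$ is concave. The maximin regret is $\underline r_n=\max_\mu\rho(\mu)$, and $\underline r_n\le r_n$ because an average does not exceed a maximum. (The two values are in fact equal, but we do not use this.) We call $q_n$ *asymptotically minimax* if $\max_{x^n}r(q_n,x^n)=r_n+o(1)$, and *asymptotically maximin* if $\rho(q_n)=\underline r_n+o(1)$.

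Jeffreys' prior $W_J$ is the Dirichlet$_m(1/2,\cdots,1/2)$ distribution. Under the prior $J_i$, the coordinate $\theta_i$ equals $1/n$, and the other coordinates are $1-1/n$ times a Dirichlet$_{d}(1/2,\cdots,1/2)$ vector. For $m=2$ this is a point mass. Write $(a)_t=a(a+1)\cdots(a+t-1)$, with $(a)_0=1$. By the formula for Dirichlet moments, the mixtures of $p(x^n|\theta)$ under $W_J$ and $J_i$ are

$$m_J(x^n)=\frac{\prod_{j}(1/2)_{T_j}}{(m/2)_n} \tag{1}$$

and

$$m_i(x^n)=\Big(\frac1n\Big)^{T_i}\Big(1-\frac1n\Big)^{n-T_i}\,\frac{\prod_{j\ne i}(1/2)_{T_j}}{(d/2)_{n-T_i}}. \tag{2}$$

Let $V=\frac1m\sum_iJ_i$, with mixture $m_V=\frac1m\sum_i m_i$. For $0<\varepsilon_n<1$, the modified prior $(1-\varepsilon_n)W_J+\varepsilon_nV$ has mixture

$$\tilde q_n=(1-\varepsilon_n)m_J+\varepsilon_nm_V .$$

The only asymptotic formula we quote is Euler's limit $\Gamma(a)=\lim_{n}(n-1)!\,n^a/(a)_n$ for $a>0$ [11, Sec. 12.11]. We use it in the form

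$$\frac{(a)_n}{(b)_n}\sim\frac{\Gamma(b)}{\Gamma(a)}\,n^{a-b},\qquad a,b>0. \tag{3}$$

## III. Main Result

*Theorem (Xie and Barron):* Let $C_m=\log\big(\Gamma(1/2)^m/\Gamma(m/2)\big)$. As $n\to\infty$, the following hold.

(a) The minimax regret satisfies
$$r_n=\frac d2\log\frac n{2\pi}+C_m+o(1),$$
and so does the maximin regret.

(b) Jeffreys' mixture $m_J$ is asymptotically maximin.

(c) Its regret is $r_n+o(1)$ whenever $\min_iT_i\to\infty$. In particular, this holds uniformly for relative frequencies in any compact subset of the interior of the simplex.

(d) Its maximum regret, whether over the boundary sequences (those with some $T_i=0$) or over all sequences, is $r_n+\frac d2\log2+o(1)$. Hence $m_J$ is not asymptotically minimax.

(e) With $\varepsilon_n=n^{-1/8}$, the mixture $\tilde q_n$ is both asymptotically minimax and asymptotically maximin.

*Remark 1:* The proof uses only that $\varepsilon_n\sqrt n\to\infty$ and $\varepsilon_n\log n\to0$. For the minimax property, the second condition may be relaxed to $\varepsilon_n\to0$. Section V shows that the first cannot be relaxed.

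*Remark 2:* The theorem asserts no rate, but the proof gives the same order as the analysis in [12, Sec. IV]. With $\varepsilon_n=n^{-1/8}$, inequality (8) below implies $1/t_n=O(\log\log n/\log n)$. Then (6) and (9) give

$$\max_{x^n}r(\tilde q_n,x^n)=r_n+O(\log\log n/\log n).$$

## IV. Proof of the Main Theorem

Lemma 1 of the Appendix expresses the regret of Jeffreys' mixture exactly as

$$r(m_J,x^n)=a_n+\sum_{i=1}^m\delta(T_i), \tag{4}$$

where $a_n=\frac d2\log\frac n{2\pi}+C_m+o(1)$ does not depend on $x^n$, and

$$\delta(0)=\tfrac12\log2,\qquad \frac1{48t}\le\delta(t)\le\frac1{12t}\quad\text{for }t\ge1. \tag{5}$$

In particular, $0<\delta(t)\le\frac12\log2$ for all $t\ge 0$. We show that

$$a_n\le\rho(m_J)\le\underline r_n\le r_n\le\max_{x^n}r(\tilde q_n,x^n)\le a_n+o(1). \tag{6}$$

The first inequality follows by averaging (4) with respect to $m_J$. The next three follow from the definitions. For the last, note that by (4) every sequence satisfies

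$$r(\tilde q_n,x^n)-a_n=\sum_{i=1}^m\delta(T_i)-\log\frac{\tilde q_n(x^n)}{m_J(x^n)}. \tag{7}$$

Choose $x^n$ to maximize $r(\tilde q_n,x^n)$, and let $t_n$ be its smallest count. By the part of (6) already proved, the left side of (7) is nonnegative. The sum on the right is at most $\frac m2\log 2$. Together with Lemma 2, this gives

$$2^{m/2}\ \ge\ \frac{\tilde q_n(x^n)}{m_J(x^n)}\ \ge\ \varepsilon_n\frac{m_V(x^n)}{m_J(x^n)}\ \ge\ \frac{c\,\varepsilon_n\sqrt n}{(2t_n)^{t_n}}, \tag{8}$$

where $c>0$ depends only on $m$. Since $\varepsilon_n\sqrt n\to\infty$, it follows that $t_n\to\infty$. Returning to (7) and using $\tilde q_n\ge(1-\varepsilon_n)m_J$, we have for large $n$

$$r(\tilde q_n,x^n)-a_n\le\frac m{12\,t_n}+\log\frac1{1-\varepsilon_n}\to0. \tag{9}$$

This establishes (6), and with it (a), (b), and the minimax assertion of (e).

No mixture exceeds the maximized likelihood, so $r(m_V,x^n)\ge0$ for all $x^n$, and hence $\rho(m_V)\ge0$. By concavity of $\rho$,

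$$\underline r_n\ge\rho(\tilde q_n)\ge(1-\varepsilon_n)\rho(m_J)\ge(1-\varepsilon_n)a_n=\underline r_n+o(1),$$

where the last step uses (6) and $\varepsilon_n\log n\to0$. This is the maximin assertion of (e).

The remaining assertions are read from (4) and (5), since $a_n=r_n+o(1)$. When all counts are positive, the sum in (4) lies between $0$ and $m/(12\min_iT_i)$, which gives (c). Every sequence has a count of at least $n/m$, so the sum never exceeds $\frac d2\log2+\frac m{12n}$. A constant sequence lies on the boundary and has $d$ zero counts, so its sum is at least $\frac d2\log2$. This gives (d). □

## V. Other Weights and Other Priors

We first show that the condition $\varepsilon_n\sqrt n\to\infty$ is necessary for $\tilde q_n$ to be asymptotically minimax. The product in (11) of the Appendix is at most $(1+d/(2n))^n\le e^{d/2}$. Hence, by (3),

$$m_i(x^n)/m_J(x^n)\le c'\sqrt n/(1/2)_{T_i}$$

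for every $i$, with $c'$ depending only on $m$. Fix $t\ge1$, and for $n\ge mt$ take a sequence whose smallest count is $t$. The numbers $(1/2)_k$ increase for $k\ge1$, and $\log(\tilde q_n/m_J)\le\varepsilon_nm_V/m_J$. Thus (5) and (7) give

$$r(\tilde q_n,x^n)-a_n\ge\frac1{48t}-\frac{c'\varepsilon_n\sqrt n}{(1/2)_t}.$$

If $\varepsilon_n\sqrt n$ is bounded along a subsequence, then for a large fixed $t$ the right side is at least $1/(96t)$ along that subsequence. Since $r_n=a_n+o(1)$, the strategy is then not asymptotically minimax.

The proof of minimaxity depends on $V$ only through the conclusion $t_n\to\infty$ drawn from (8). It therefore also covers the following two variants from [12]. In both we assume $\varepsilon_n\to0$.

In [12, Remark 9], the prior $J_i$ sets $\theta_i=b_n/n$. There $\varepsilon_n\ge n^{-s}$ with $s<1/2$, $0<b_n\le\frac14(\frac12-s)\log n$, and $\log b_n=o(\log n)$. The factor $(1-1/n)^{n-T_i}$ in (11) becomes $b_n^{T_i}(1-b_n/n)^{n-T_i}$. Since $(1-b_n/n)^n\sim e^{-b_n}$, the last member of (8) becomes a positive constant times

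$$\varepsilon_n\sqrt n\,e^{-b_n}\,b_n^{t_n}/(2t_n)^{t_n}.$$

This tends to infinity along any subsequence on which $t_n$ is constant, so again $t_n\to\infty$.

In [12, Sec. V], $V$ is the Dirichlet$_m(\alpha,\cdots,\alpha)$ prior with $0<\alpha<1/2$. Fix such an $\alpha$. By (3), the ratio $(a)_k/(b)_k$ is within constant factors of $(k+1)^{a-b}$ for all $k\ge0$. Therefore, for some $c''>0$,

$$\frac{m_V(x^n)}{m_J(x^n)}=\frac{(m/2)_n}{(m\alpha)_n}\prod_{i}\frac{(\alpha)_{T_i}}{(1/2)_{T_i}}\ge c''\prod_i\Big(\frac{n+1}{T_i+1}\Big)^{1/2-\alpha}\ge c''\Big(\frac{n+1}{\min_iT_i+1}\Big)^{1/2-\alpha}.$$

So $t_n\to\infty$, and the mixture is asymptotically minimax, whenever $\varepsilon_nn^{1/2-\alpha}\to\infty$.

## Appendix

*Lemma 1:* (Exact regret of Jeffreys' mixture). For integers $t\ge0$ define

$$\delta(t)=\log\frac{\sqrt2\;t^te^{-t}}{(1/2)_t},\qquad\text{and put}\qquad a_n=\log\frac{(m/2)_n}{(1/2)_n}-\frac d2\log2-\delta(n).$$

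Then (4) and (5) hold, and $a_n=\frac d2\log\frac n{2\pi}+C_m+o(1)$.

*Proof:* Since the counts sum to $n$,

$$\sum_i\delta(T_i)-\delta(n)=\frac d2\log2+\log p(x^n|\hat\theta)-\log\frac{\prod_i(1/2)_{T_i}}{(1/2)_n}.$$

In view of (1), this is (4).

The value of $\delta(0)$ is immediate. For $t\ge1$ we have

$$4^t(1/2)_t=\frac{(2t)!}{t!}=(t+1)\cdots(2t),\qquad\int_t^{2t}\log u\,du=\log(4^tt^te^{-t}).$$

Writing $\frac12\log2=\frac12\log(2t)-\frac12\log t$, we obtain

$$\delta(t)=\int_t^{2t}\log u\,du-\sum_{k=t}^{2t-1}\frac{\log k+\log(k+1)}2 . \tag{10}$$

This is the error of the trapezoid rule on $t$ unit intervals. By two integrations by parts, the error on $[k,k+1]$ equals

$$\int_0^1\frac{v(1-v)}{2(k+v)^2}\,dv.$$

Since $t\le k+v\le2t$, it lies between $1/(48t^2)$ and $1/(12t^2)$. Adding the $t$ errors proves (5).

Finally, (3) and $\delta(n)\to0$ give

$$a_n=\frac d2\log\frac n2+\log\frac{\Gamma(1/2)}{\Gamma(m/2)}+o(1),$$

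which is the stated expression because $\Gamma(1/2)=\sqrt\pi$. □

*Lemma 2:* (Gain from the mass near the faces). There is a $c>0$, depending only on $m$, such that every sequence with smallest count $t$ satisfies

$$\frac{m_V(x^n)}{m_J(x^n)}\ge\frac{c\sqrt n}{(2t)^t}.$$

*Proof:* When (2) is divided by (1), all counts other than $T_i$ cancel, leaving

$$\frac{m_i(x^n)}{m_J(x^n)}=\frac{(m/2)_n}{(d/2)_n}\cdot\frac{(1-1/n)^{n-T_i}}{(1/2)_{T_i}}\cdot\prod_{k=1}^{T_i}\frac{n-k+d/2}{n}. \tag{11}$$

Take $i$ with $T_i=t$. By (3), the first ratio is at least a positive constant times $\sqrt n$. In the second, $(1-1/n)^{n-t}\ge(1-1/n)^n\ge1/4$ and $(1/2)_t\le t^t$. Each of the $t$ factors in the product is at least $1/2$, because $t\le n/2$. Since $m_V\ge m_i/m$, the lemma follows. □
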